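# Iterated Ridge Regression from a Random Start Has Triply Exponential Worst-Case Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated Ridge Regression (IRR) computes the LASSO through a sequence of ridge problems whose penalties are inversely proportional to the previous absolute weights. It is the update behind the SLOG, CIRR and OSLOG algorithms. We determine its worst-case iteration complexity in exact arithmetic. For rational data with $n$ features and bit size polynomial in $n$, and a start drawn uniformly from $[-1,1]^n$, the worst-case number of iterations needed to reach objective error $1/10$ is
$$2^{2^{2^{\Theta(n)}}}.$$
The lower bound holds on strictly convex problems, and also from the all-ones start. Its proof makes IRR run a binary counter, every tick of which raises the elapsed time to a power of at least $3/2$. The upper bound holds with high probability for every rational design. Its proof shows that, from a random start, the logarithm of a relevant weight decreases only polynomially with time.

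**Keywords:** Regression, Regularisation, Iteratively reweighted least squares, Iteration complexity

## 1. Introduction

$L_1$ regularised regression produces sparse models, but it lacks the closed form of ridge regression. For a design $X$ with $n$ columns, outcomes $y$ and a parameter $a>0$, the LASSO minimises
$$F(w)=\|y-Xw\|_2^2+2a\|w\|_1. \tag{1}$$
A method proposed together with the LASSO [2] replaces the penalty by a quadratic fitted at the current weights, and repeats:
$$w_t=\left(X'X+aD_{w_{t-1}}^{-1}\right)^{-1}X'y,\qquad D_w=\operatorname{diag}(|w|). \tag{2}$$
This is IRR. It is also the local quadratic approximation of [3], the SLOG algorithm of [4], and the EM algorithm for a Laplace prior with known noise variance [5].

Jamil and Bouchachia [1] perform one step of (2) per observation to obtain the online algorithms CIRR and OSLOG. Their premise is that IRR is efficient, as its resemblance to Newton's method suggests, so that its iterates stay close to the LASSO. The known support for this premise is qualitative: for designs in general position, IRR converges from almost every start [4]. We ask how many steps it takes, and prove the following in exact arithmetic.

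1. For every $N\ge2$ there is a strictly convex instance with $n=24N-2$ features and polynomial bit size on which $F(w_t)\ge1.002\min F$ for $2^{2^{2^{N-2}}}$ iterations. This holds from every start with $2^{-n}\le|w_{0,i}|\le2^n$ (Theorem 1).
2. On every rational instance, a uniform random start reaches error $\varepsilon$ with high probability within $B^{(n+2)^{2^n}}+B\varepsilon^{-8}$ iterations, where $\log B$ is polynomial in the bit size (Theorem 2).
3. Consequently, for polynomial bit size and a uniform random start, the third iterated logarithm of the worst-case iteration count is $\Theta(n)$ (Corollary 1).

Section 2 discusses earlier work and Section 3 fixes the notation. The lower bound is proved in Section 4 and the upper bound in Section 5. Section 6 states what remains open.

## 2. Literature review

The global rates available for iteratively reweighted least squares (IRLS) concern modified iterations, in which the weights are smoothed or the steps are damped. Several treat basis pursuit, the equality-constrained analogue of (1). Table 1 summarises them. Related rates for the nuclear norm appear in [12].

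| Method | Guarantee | Setting |
|---|---|---|
| Fixed smoothing [9] | $O(1/\varepsilon)$ steps | Smoothed objective |
| Adaptive smoothing [8, 10] | Local, then global, linear rate | Basis pursuit, null space property |
| Damped or altered updates [6, 11] | Polynomial in $1/\varepsilon$ | Basis pursuit |
| IRR [4] | Almost sure convergence | LASSO, general position |
| IRR, this paper | $2^{2^{2^{\Theta(n)}}}$ steps in the worst case | LASSO, polynomial bit size, random start |

Table 1: Guarantees for reweighted least squares.

For unmodified IRLS, Osborne [7] proved local convergence. Straszak and Vishnoi [6] gave a basis pursuit instance and a particular start at which a needed weight becomes exactly zero. No weight vanishes in our lower bound. We know of no published global bound, upper or lower, on the number of steps of (2) from a random start. For comparison, following the LASSO path takes exponentially many steps in the worst case [17].

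Our construction borrows three ideas. Tridiagonal quadratics, along which information travels one coordinate at a time, come from Nesterov's lower bounds [13]. Du et al. [14] showed that escape times can multiply along a sequence of saddle points. Binary counters whose high bits are repeatedly stopped from switching occur in lower bounds for the simplex method [15, 16]. IRR has no pivoting rule to exploit, so here the order of events has to be enforced through the magnitudes of the small weights.

## 3. Problem formulation

Write $F^*=\min F$. It is convenient to allow unequal penalties. For a positive semi-definite $Q$ and numbers $\omega_i>0$, let
$$E(w)=\tfrac12w'Qw-b'w+\sum_i\omega_i|w_i|,\qquad g(w)=b-Qw. \tag{3}$$
IRR for $E$ defines $w_t$ as the unique solution of the linear system
$$\omega_iw_{t,i}=|w_{t-1,i}|\,g_i(w_t),\qquad i=1,\dots,n. \tag{4}$$
For $Q=X'X/a$, $b=X'y/a$ and $\omega_i=1$, we have $F=\|y\|^2+2aE$, and (4) is (2), extended to zero weights.

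Suppose that $v=|w_{t-1}|$ is positive. Replacing $|w_i|$ in (3) by $(w_i^2/v_i+v_i)/2$ gives a quadratic that majorises $E$, agrees with it at $w_{t-1}$, and is minimised at $w_t$. This yields the standard descent inequality (see also [4]):
$$E(w_{t-1})-E(w_t)\ge\frac12\sum_i\omega_i\frac{(w_{t,i}-w_{t-1,i})^2}{v_i}. \tag{5}$$

**Remark 1.** By (4), a small weight can recover only by repeated multiplication. This already affects the online algorithms. Take $a=1$ and $y_t=1$. Present $x_t=(1,1/2)'$ for $m$ trials, and then $x_t=(0,1)'$ for $\lfloor m/(2\log_2(2m))\rfloor$ trials. The vector $(1/2,1)'$ has zero loss. During the first $m$ trials $g_2=g_1/2$, so $w_{m,2}=2^{-m}w_{m,1}\le2^{-m}$. Afterwards $|g_2|\le2m$ by the Cauchy–Schwarz inequality, so all remaining predictions of CIRR and OSLOG are at most $2^{-m/2}$. Their regret over these $T$ trials is therefore $\Omega(T/\log T)$. We use none of the regret bounds stated in [1].

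## 4. Formulation of the lower bound

The instance is assembled from stiff chains of weights, which we call strings. A string can rise only after all its weights have recovered. Recovery spreads inwards from an end that is pulled, and each weight on the way roughly squares the elapsed time. Hence a string pulled at both ends rises long before a string pulled at one end. Moving the pull to the opposite end erases the progress made.

We use strings as the bits of a counter. The lowest zero bit is pulled at both ends. The other zero bits are pulled at one end, which changes at every tick. The argument is arranged as follows:

- Lemma 1 shows that the construction is a LASSO problem.
- Lemmas 2 and 3 control the iterates and the switching of a string.
- Lemmas 4 and 5 bound the recovery time from below and from above.
- Lemma 6 advances the counter, and Theorem 1 counts the ticks.

Fix $N\ge2$ and put
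$$\delta_r=1000^{r-2N}\quad(0\le r<2N),\qquad \eta=\delta_0,\quad\alpha=\eta^3,\quad\nu=\eta^{4N},\quad K=20/\nu,$$
$$L=\lceil\ln(100K/\alpha)\rceil,\qquad P=2000L,\qquad t_0=P^4.$$
Thus $\delta_r\le0.001$, and $L$, $P$ and $t_0$ are polynomial in $N$.

A *string* of length $M$ consists of coordinates $z_0,\dots,z_M$, called *sites*. Its *output* is $u=(z_0+z_M)/2$. Each string has a *rank* $r$, an *input* $e$ and a *tilt* $\theta$, listed in Table 2.

| String | $M$ | Rank | Input | Tilt |
|---|---|---|---|---|
| Bit $(j,+)$, $1\le j\le N$ | 10 | $N+1-j$ | $s_{j+1}$ | $\theta_j$ |
| Bit $(j,-)$, $1\le j\le N$ | 10 | $N+1-j$ | $1-s_{j+1}$ | $\theta_j$ |
| Carry $j$, $2\le j\le N$ | 1 | $N+j-1$ | $(c_{j-1}+s_{j-1})/2$ | 0 |

Table 2: The strings, with $n=24N-2$ sites in total.

Here $s_j$ is the sum of the outputs of $(j,+)$ and $(j,-)$, and $c_j$ is the output of carry $j$. We call these quantities *signals* and give them the ranks of their strings. We also set
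$$s_{N+1}=c_1=1,\qquad\theta_1=0,\qquad\theta_j=0.4s_1-0.2-0.2c_j\quad(j\ge2).$$
An input depends only on signals of smaller rank. Let $E$ be the sum over all strings of
$$\gamma\Big[|z_0|+|z_M|+\alpha\sum_{0<i<M}|z_i|+\frac{z_0^2+z_M^2}{20}+\frac K2\sum_{i=1}^M(z_i-z_{i-1})^2-(1+1.2e)u-\theta(z_0-z_M)\Big], \tag{6}$$
where $\gamma=\eta^{2(r-1)}$. This has the form (3), with $e^{-L}\le\omega_i\le1$.

**Lemma 1.** *There is a rational LASSO instance of bit size polynomial in $N$, with full column rank and $\|y\|^2\le64$, such that a positive diagonal change of variables turns $F$ into $\|y\|^2+2E$ and (2) into (4). Starts whose absolute entries lie in $[2^{-n},2^n]$ become starts satisfying*
$$e^{-4Lt_0}\le|w_{0,i}|\le e^{-2Lt_0}. \tag{7}$$

*Proof.* Consider the positive definite form
$$H=\sum_{\text{strings}}\gamma\Big[\frac{z_0^2+z_M^2}{20}+\frac K2\sum_i(z_i-z_{i-1})^2\Big].$$
We have $\sum\gamma u^2\le10H$ and $\sum\gamma(z_0-z_M)^2\le\nu H$. The quadratic part of $E$ is $H$ plus at most $13N$ cross terms.

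A cross term coming from an input is at most $1.2\tilde\gamma|u\tilde u|$ in absolute value, where $\tilde\gamma\le\eta^2\gamma$. One coming from a tilt is at most $0.4\tilde\gamma|u||\tilde z_0-\tilde z_M|$, where $\nu\tilde\gamma/\gamma\le\eta^4$. Each is therefore at most $12\eta H$. It follows that $w'Qw\ge H$.

The two outputs of rank 1 enter $b'w$ with coefficients $2.2$ and $1$, and contribute at most $\sqrt{58.4H}$. The remaining terms contribute at most $8\eta\sqrt H$ per string. Hence $|b'w|\le8\sqrt H$, and $b'Q^{-1}b\le64$.

Rational diagonalisation and Lagrange's four-square theorem give a rational matrix $X_0$ of polynomial size with $X_0'X_0=Q$. Set
$$a=16^{-Lt_0},\qquad X=aX_0\operatorname{diag}(\omega)^{-1},\qquad y=X_0Q^{-1}b,$$
and take $\omega_iw_i/a$ as the $i$-th LASSO variable. Substitution gives all the claims. □

From now on we assume (7). Only $|w_0|$ affects later iterates, so we take $w_0>0$. Write $z_i=z_i(t)$ and $v_i=z_i(t-1)$. On each string, (4) reads
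$$\begin{aligned}
z_0/|v_0|&=f_0-z_0/10+K(z_1-z_0),\\
\alpha z_i/|v_i|&=K(z_{i-1}-2z_i+z_{i+1})\qquad(0<i<M),\\
z_M/|v_M|&=f_M-z_M/10+K(z_{M-1}-z_M).
\end{aligned} \tag{8}$$
The *forces* $f_0,f_M$ are evaluated at $w_t$ and equal
$$f_0=\bar f+\theta,\qquad f_M=\bar f-\theta,\qquad\bar f=0.5+0.6e+\rho.$$
The reaction $\rho$ arises from differentiating the inputs and tilts of the other strings. It is the same at both ends, because other strings depend on this one only through $u$.

Let $\mathcal W$ be the set of $w\ge0$ in which every signal of rank $r$ is at most $1+\delta_r$ and any two sites of a string differ by at most $\nu$. It is compact and convex, and its vectors have entries at most 2.

An output enters at most three inputs, all of larger rank, and at most $2N$ tilts. Thus, on $\mathcal W$,
$$|\rho|\le4\eta^2+N\eta^4\le\eta,\qquad|\theta|\le0.401,\qquad0.09\le f_0,f_M\le2. \tag{9}$$

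**Lemma 2.** *Every $w_t$ is positive and lies in $\mathcal W$. For $t\ge1$, the sequence $z_0,\dots,z_M$ is convex on every string, and*
$$e^{-L}\le\frac{z_i}{v_i}\le e^L\quad(i=0,M), \tag{10}$$
$$\frac{z_{i-1}+z_{i+1}}5\le\frac{z_i}{v_i}\le\frac K\alpha(z_{i-1}+z_{i+1})\le e^L\quad(0<i<M). \tag{11}$$

*Proof.* The start lies in $\mathcal W$. Suppose that $w_{t-1}\in\mathcal W$ is positive. Given $w\in\mathcal W$, evaluate the forces at $w$ and solve (8) on each string. We show that this affine map sends $\mathcal W$ to positive vectors of $\mathcal W$. By Brouwer's theorem it then has a fixed point, which is $w_t$ by uniqueness in (4).

The matrix of (8) is an irreducible, strictly diagonally dominant M-matrix, and the forces are positive. So the solution is positive, and the middle equation makes it convex. The end equations give $z_1-z_0\ge-2/K$ and $z_M-z_{M-1}\le2/K$. Hence any two sites differ by at most $20/K=\nu$.

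Let $u$ and $u^+$ be the old and new outputs. Adding the equations (8) gives
$$\frac{z_0}{v_0}+\frac{z_M}{v_M}+\alpha\sum_{0<i<M}\frac{z_i}{v_i}+\frac{u^+}5=2\bar f. \tag{12}$$
Therefore $u^+\le\bar f\,h(u+\nu)$, where $h(x)=x/(1+x/10)$.

Consider a signal $s_j$ of rank $r$. Let $x$ and $x'$ be the old outputs of its two strings, each increased by $\nu$. With $s=\min(s_{j+1},1)$, their mean forces are at most $0.5+0.6s+2\delta_{r-1}$ and $1.1-0.6s+2\delta_{r-1}$. The derivative of $h$ is at least $0.8$ on $[0,1.1]$, so
$$1.1h(x)+0.5h(x')\le1.1h(x+x'),$$
and the same holds with $x$ and $x'$ exchanged. Using also the concavity of $h$, the new signal is at most
$$1.1h(x+x')+3\delta_{r-1}\le1+\frac{\delta_r+2\nu}{1.1}+3\delta_{r-1}\le1+\delta_r.$$
The calculation with $x'=0$ covers a carry. Finally, (10) and (11) follow from (8), (9) and the bound 2 on all entries. □

We call a string of rank $r$:

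- *low* if all its sites are at most $\delta_r/2$, and *high* if $u\ge1-\delta_r/3$;
- *on* if $e\ge1-\delta_{r-1}$, and *off* if both forces are at most $0.91$.

**Lemma 3.** *(a) At a time when a string is off, its maximum is at most $0.91$ times its previous maximum. Hence a string that stays off becomes low within $P$ steps, and a low string stays low while it is off.*

*(b) A string that is not low, and is on at the subsequent times, becomes high within $P$ steps. A high string stays high while it is on.*

*Proof.* (a) By convexity, the maximum is attained at an end. There (8) gives $z_i\le0.91v_i$.

(b) A string that is not low has $u\ge\delta_r/3$. Under this inequality all $v_i\ge u-\nu\ge\eta$, so the interior term in (12) is at most $2\eta$. If the string is on, we obtain
$$u^+\ge(\bar f-\eta)h(u-\nu)\ge1.1h(u)-4\delta_{r-1}.$$
The right-hand side increases with $u$. On $[\delta_r/3,1-\delta_r/3]$ it is at least $u+u(1-u)/22$, because $1.1h(u)-u\ge u(1-u)/11$ and $u(1-u)\ge250\delta_{r-1}$. So a high string stays high. Until the string is high, $u/(1-u)$ grows by a factor of at least $23/22$ per step. This takes fewer than $P$ steps. □

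A site is *dormant* at time $t$ if $z_i(t)\le e^{-t/100}$. By convexity, all sites between two dormant sites are dormant. Statements about an interval of time refer to the integers in it.

**Lemma 4.** *Let $\tau\ge t_0$.*

*(a) A string with a dormant site at time $t\ge t_0$ is low throughout $[t,t+P^3]$.*

*(b) If two sites are dormant throughout $[\tau/2,\tau]$, then all sites strictly between them are dormant throughout $[\tau/2,\tau^2/P]$.*

*(c) If a string is off throughout $[\tau,\tau']$, then all its sites are dormant throughout $[2\tau,\tau']$.*

*(d) Let $M=10$ and $\tau'\le\tau^{128}$. Suppose that site 1 is dormant throughout $[\tau,\tau^{3/2}]$ and that $f_{10}\le0.91$ throughout $[\tau,\tau']$. Then sites 8, 9 and 10 are dormant throughout $[2\tau,\tau']$. The mirror statement also holds.*

*Proof.* (a) By (10) and (11), the site stays below $e^{-t/100+LP^3}\le e^{-L}$. The other sites exceed it by at most $\nu$.

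(b) By (11), a site between the two is multiplied by at most $e^{L-\tau/200}\le e^{-\tau/300}$ at each time in $[\tau/2,\tau]$. There are at least $\tau/3$ such times, so the site falls below $e^{-\tau^2/1000}$. At a later time $t$ it is at most $e^{-\tau^2/1000+Lt}$. This is at most $e^{-t/100}$ when $t\le\tau^2/P$.

(c) By Lemma 3(a), all sites are at most $2(0.91)^{t-\tau}$. This is at most $e^{-t/100}$ for $t\ge2\tau$.

(d) Suppose that some interior site is dormant at a time $t\in[\tau,\tau']$. Convexity gives $K(z_9-z_{10})\le Ke^{-t/100}\le0.01$, so $z_{10}\le0.92v_{10}$. Thus, for as long as there has been a dormant interior site at every time since $\tau$, site 10 is dormant from time $2\tau$ onwards.

Let $T_0=\tau^{3/2}$ and $T_{k+1}=T_k^2/P$. We claim that, for $0\le k\le7$, sites $k+1,\dots,10$ are dormant throughout $[2\tau,\min(\tau',T_k)]$. For $k=0$ this follows from the preceding observation and convexity.

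Assume the claim for some $k<7$. There is nothing to prove if $\tau'\le T_k$. Otherwise, part (b) on $[T_k/2,T_k]$ keeps site $k+2$ dormant until $T_{k+1}$. The observation and convexity then give the claim for $k+1$. Finally, $T_7\ge(T_0/P)^{128}\ge\tau^{128}$. □

**Lemma 5.** *Let $\tau\ge t_0$ and $\tau'$ be integers. If a string is low and both its forces are at least $1.09$ throughout $[\tau,\tau']$, then*
$$\tau'<\tfrac12(P\tau)^{2^{D}},\qquad D=\lfloor M/2\rfloor.$$

*Proof.* Put $\phi_i=(\alpha/K)(i-M/2)^2$ and $x_t=\min_i(z_i(t)-\phi_i)$. Let $t\in[\tau,\tau']$, and let $i$ attain this minimum.

If $i$ is interior, the second difference of $z$ at $i$ is at least that of $\phi$, so (8) gives $z_i/v_i\ge2$. If $i$ is an end, the corresponding comparison gives $z_i/v_i\ge1.09-z_i/10-9\alpha\ge1.05$. In both cases,
$$x_t-x_{t-1}\ge\frac{z_i(t)}{21},\qquad z_i(t)=x_t+\phi_i. \tag{13}$$
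In particular, $x_t$ increases.

The *depth* of site $i$ is $\min(i,M-i)$. For $0\le d\le D$, let $\tau_d$ be the first time in $[\tau,\tau']$ at which $x_t>-\phi_d$, or $\tau'+1$ if there is none. Put $\tau_{D+1}=\tau'+1$, and note that $\tau_0=\tau$. Define
$$\Lambda_0=6L\tau,\qquad\Lambda_{d+1}=46\Lambda_d^2.$$
We prove by induction on $d$ that sites of depth $d$ are at least $e^{-\Lambda_d}$ throughout $[0,\tau']$, and that $\tau_{d+1}\le23\Lambda_d$. There are three ranges of time.

*Times $t\le\min(\tau_d+1,\tau')$.* For $d=0$, the lower bound follows from (7) and (10). For $d>0$, we use (7), (11) and the induction hypothesis:
$$\ln\frac1{z_i(t)}\le4Lt_0+(23\Lambda_{d-1}+1)(\Lambda_{d-1}+\ln5)\le\Lambda_d.$$

*Times $\tau_d<t<\tau_{d+1}$.* Put $q_t=x_t+\phi_d$. This is a positive lower bound on the sites of depth $d$. Since $z_i(t)>0$, the minimiser in (13) has depth at most $d$. Hence $z_i(t)\ge q_t$, and (13) gives $q_t\ge1.05q_{t-1}$.

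Consider the first such time, $t=\tau_d+1$. If the minimiser has depth $d$, then $q_t=z_i(t)\ge e^{-\Lambda_d}$. Otherwise $z_i(t)\ge\alpha/K$, and (13) gives $q_t\ge\alpha/(21K)\ge e^{-\Lambda_d}$. So the lower bound holds throughout this range. Since $q_t\le1$, we also obtain
$$\tau_{d+1}\le\tau_d+2+21\Lambda_d\le23\Lambda_d.$$
This inequality is immediate if the range is empty.

*Times $\tau_{d+1}\le t\le\tau'$.* Here the sites of depth $d$ exceed $\phi_d-\phi_{d+1}\ge\alpha/K$.

This completes the induction. The lemma follows from $46\Lambda_D=(276L\tau)^{2^D}$. □

We now describe the counter. Let $0\le\beta\le2^{N-1}$ have binary digits $\beta_1,\dots,\beta_N$, least significant first, and set $\beta_{N+1}=1$. Let $j$ be the least index with $\beta_j=0$.

The *active* string of bit $i$ is $(i,+)$ if $\beta_{i+1}=1$, and $(i,-)$ otherwise. It is *waiting* if $\beta_i=0$. An iterate *shows* $\beta$ if:

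- the active strings with $\beta_i=1$ are high;
- all other bit strings are low;
- all carries $i>j$ are low.

Table 2 and (9) give the following rule.

**(R)** If the strings of rank below $r$ meet these requirements at time $t$, then at that time an active string of rank $r$ is on. An inactive bit string of rank $r$ is off, and so is a carry $i>j$ of rank $r$.

We say that $\beta$ is *ready* at an integer time $\tau$ if two conditions hold. First, $w_\tau$ shows $\beta$. Second, throughout $[\tau,\tau^{3/2}]$, every waiting string has site 1 dormant if $\beta_1=1$, and site 9 dormant if $\beta_1=0$.

**Lemma 6.** *If $\beta<2^{N-1}$ is ready at a time $\tau\ge t_0^{(3/2)^\beta}$, then $\beta+1$ is ready at some time $\tau''\ge\tau^{3/2}$.*

*Proof.* Let $[\tau,\tau']$ be the maximal interval on which the iterates show $\beta$. Applying (R) and Lemma 3 in order of rank shows that this interval can end only when a waiting string ceases to be low. Readiness and Lemma 4(a) therefore give $\tau'\ge\tau^{3/2}$.

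**Step 1: $\tau'\le\tau^{96}$.** We may assume $\tau'\ge\tau^2$. A carry that is on has both forces at least $1.09$. By Lemmas 5 and 3(b), a carry that is on from time $t$ is high from time $Pt$, for as long as it remains on.

The bits below $j$ equal 1. So carries $2,\dots,j$ become high in succession, by time $P^{j-1}\tau$. This time is at most $\tau^2$, because $(3/2)^\beta\ge\beta\ge j-1$.

Throughout $[\tau^2,\tau']$ we thus have $|\theta_j|\le0.001$, which is also true when $j=1$. On this interval the waiting string of bit $j$ is low and both its forces are at least $1.09$. Lemma 5 gives $\tau'\le(P\tau^2)^{32}\le\tau^{96}$.

**Step 2: the other waiting strings remain low.** Suppose that $\beta_1=1$; the other case is the mirror image. A waiting string of a bit $i>j$ has tilt within $0.001$ of $0.2$. Hence $f_{10}\le0.91$ throughout $[\tau,\tau']$. By Step 1 and Lemma 4(d), its sites 8, 9 and 10 are dormant throughout $[\tau'/2,\tau']$. By Lemma 4(c), the same holds for every inactive bit string.

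Parts (a) and (b) of Lemma 4 now apply to all these strings. They are low until $\tau'+P^3$, and their site 9 is dormant until $(\tau')^2/P$. So the waiting string that is not low at time $\tau'+1$ is that of bit $j$.

**Step 3: the counter advances.** Put $\tau''=\tau'+1+2NP\le\tau'+P^3$. We apply (R) and Lemma 3 in order of rank on $[\tau'+1,\tau'']$.

The bits above $j$ keep their values. The active string of bit $j$ remains on, and becomes high within $P$ steps. Now take $i=j-1,\dots,1$. Once bit $i+1$ has its new value, the formerly high string of bit $i$ is off, and becomes low within $P$ further steps. The other string of bit $i$ stays low by Step 2. Finally, each carry that must be low for $\beta+1$ becomes low within $P$ further steps. There are fewer than $2N$ ranks, so $w_{\tau''}$ shows $\beta+1$.

Every waiting string for $\beta+1$ is among those treated in Step 2. The last digit is now 0, so readiness requires site 9 to be dormant. It is dormant until $(\tau')^2/P\ge(2\tau')^{3/2}\ge(\tau'')^{3/2}$. □

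**Theorem 1.** *For every $N\ge2$ there is a rational LASSO instance with $n=24N-2$ features, full column rank and bit size polynomial in $n$, with the following property. From every start with $2^{-n}\le|w_{0,i}|\le2^n$, IRR in exact arithmetic never produces a zero weight, and*
$$F(w_t)\ge F^*+\tfrac16\ge1.002F^*\qquad\text{for all }t\le2^{2^{2^{N-2}}}.$$

*Proof.* Take the instance of Lemma 1. No weight vanishes, by Lemma 2. By (7), (10) and (11), all sites are dormant until $t_0$. Lemma 4(a) and (b) then show that $0$ is ready at time $t_0$.

By Lemma 6, the number $2^{N-1}-1$ is shown at some time
$$t\ge t_0^{(3/2)^{2^{N-1}-1}}\ge2^{2^{2^{N-2}}}.$$
At that time both strings of rank 1 are low. All other strings have $\gamma\le\eta^2$. Hence (6) gives $E(w_t)\ge-0.01$.

On the other hand, the vector equal to 1 on $(N,+)$ and to 0 elsewhere has
$$E=2+9\alpha+0.1-2.2\le-0.099.$$
Thus $F(w_t)-F^*\ge0.178>1/6$. Earlier iterates are no better, by (5). Finally, $F^*\le\|y\|^2\le64$. □

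**Remark 2.** By the identification in [5], Theorem 1 also shows that the EM algorithm can need triply exponentially many iterations to approximate the mode of a strictly log-concave posterior.

## 5. Formulation of the upper bound

We now show that a random start cannot do much worse. There are three steps:

- Lemmas 7 and 8 show that $\ln(1/|w_{t,i}|)$ grows at most polynomially in $t$.
- Lemma 9 shows that slow progress occurs only near the solutions of $2^n$ restricted problems.
- Theorem 2 bounds the time spent near each of them.

Let $p\in(0,1)$ be a rational failure probability, and let $S\ge\max(n,2)$ be the total bit size of $X,y,a,p$. A quantity is *moderate* if it is at most $2^{S^{O(1)}}$, with an absolute constant in the exponent.

Use (3) with $Q=X'X/a$, $b=X'y/a$ and $\omega_i=1$. Let $w_0$ be uniform on $[-1,1]^n$. Since $F$ decreases along the iteration and $F(w)\ge2a\|w\|_1$, there is a moderate $R\ge1$ with $\|w_t\|_1\le R$ for all $t$.

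Join $i$ and $j$ by an edge when $Q_{ij}\ne0$. Let $\ell(i)$ be the distance from $i$ to the set $\{j:b_j\ne0\}$. Coordinates with $\ell(i)=\infty$ form a separate block, on which $w_t=0$ for $t\ge1$ and zero is optimal. We discard them, so that $\ell(i)\le n-1$.

**Lemma 7.** *Let $A(v)$ be a polynomial that is affine in each of $v_1,\dots,v_n$ and contains the monomial $c\prod_{j\in J}v_j$. Let $0<\xi\le1/2$, and let $\ln v$ range over an axis-parallel cube of side $\Lambda$. Outside a subset of volume at most $4n\xi\Lambda^{n-1}$,*
$$|A(v)|\ge\xi^n|c|\prod_{j\in J}v_j.$$

*Proof.* Write $A=A_0+v_nA_1$ and fix the other variables. The inequality $|A|<\xi\max(|A_0|,v_n|A_1|)$ confines $\ln v_n$ to an interval of length at most $-2\ln(1-\xi)\le4\xi$. Apply induction to whichever of $A_0$ and $A_1$ supplies the given monomial. □

**Lemma 8.** *There is $C=S^{O(1)}$ such that, with probability at least $1-p$, for all $t\ge0$ and all $i$,*
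$$\ln\frac1{|w_{t,i}|}\le(C(t+1))^{\ell(i)+2},\qquad\ln\frac1{|g_i(w_{t+1})|}\le2(C(t+1))^{\ell(i)+1}. \tag{14}$$

*Proof.* Let $G_t$ be the event that all $|w_{0,i}|\ge e^{-C^2}$ and that the second inequality holds at times $0,\dots,t-1$. For $C\ge2$, summing logarithms in (4) shows that $G_t$ implies the first inequality up to time $t$.

We first bound the density of $\ln|w_t|$. Put $v=|w_t|$ and $w=w_{t+1}$. If $w$ has no zero entry, then it determines $v$ through $v_i=w_i/g_i(w)$. On each orthant, the Jacobian matrix of the map $\ln|w|\mapsto\ln v$ is
$$I+\operatorname{diag}(g(w))^{-1}Q\operatorname{diag}(w).$$
This matrix is similar to $I+QD_v$. Its determinant therefore lies between 1 and the moderate number $\Gamma=(1+R\|Q\|)^n$. The density of $\ln|w_0|$ is at most 1, and there are $2^n$ orthants. By change of variables, the law of $\ln|w_t|$ restricted to $G_t$ has density at most $(2^n\Gamma)^t$.

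Next, (4) gives $g(w_{t+1})=(I+QD_v)^{-1}b$. By Cramer's rule,
$$A_i(v)=\det(I+QD_v)\,g_i(w_{t+1})$$
is affine in each $v_j$. Expand $(I+QD_v)^{-1}b=\sum_k(-QD_v)^kb$ near $v=0$. The terms of lowest degree in its $i$-th entry correspond to the shortest paths from $i$ to $\{j:b_j\ne0\}$. Different shortest paths give different monomials, so these terms do not cancel.

Since the determinant equals 1 at $v=0$, the polynomial $A_i$ contains a monomial $c_i\prod_{j\in J_i}v_j$, where $J_i$ has exactly one index at each distance $0,\dots,\ell(i)-1$. The coefficient $c_i$ is, up to sign, a product of non-zero entries of $Q$ and $b$. Hence $1/|c_i|$ is moderate.

Put $x=C(t+1)$, and take $C\ge\ln R$ and $C\ge2\ln(\Gamma/|c_i|)$ for all $i$. On $G_t$, the vector $\ln v$ lies in a cube of side $2x^{n+1}$. Apply Lemma 7 to each $A_i$ with $\xi=e^{-x/(2n)}$. Outside the exceptional sets,
$$\ln\frac1{|g_i(w_{t+1})|}\le\frac x2+\ln\frac\Gamma{|c_i|}+\sum_{l<\ell(i)}x^{l+2}\le2x^{\ell(i)+1}.$$
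Consequently,
$$\Pr(G_t\setminus G_{t+1})\le(2^n\Gamma)^t\cdot4n^2e^{-x/(2n)}(2x^{n+1})^{n-1}.$$
If $C$ is a sufficiently large polynomial in $S$, this is at most $p2^{-t-2}$ for every $t$. Also, $G_0$ fails with probability at most $ne^{-C^2}\le p/2$. Summing these probabilities proves the lemma. □

For $J\subseteq\{1,\dots,n\}$, let $w^J$ minimise $E$ among the vectors supported on $J$. Write $E^J=E(w^J)$ and $g^J=g(w^J)$. We use two standard facts [18]: all solutions of a LASSO problem have the same fitted values, and some solution has linearly independent active columns.

Thus $g^J$ is well defined. Moreover, the non-zero entries of $w^J$ can be taken to solve a non-singular linear system of polynomial size. So there is $\kappa\in(0,1)$, with $1/\kappa$ moderate, such that:

- distinct vectors $g^J$ differ by at least $\kappa$ in the maximum norm;
- either $\|g^J\|_\infty\le1$, in which case $E^J=\min E$, or $\|g^J\|_\infty\ge1+\kappa$.

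**Lemma 9.** *There is a moderate $B_1\ge1$ with the following property. If $w_{t-1}$ has no zero entry and $\Delta_t=E(w_{t-1})-E(w_t)\le1/100$, then for some set $J_t$,*
$$|E(w_t)-E^{J_t}|+\|g(w_t)-g^{J_t}\|_\infty+\|g(w_t)-g(w_{t-1})\|_\infty\le B_1\Delta_t^{1/8}.$$

*Proof.* In this proof, $O(\cdot)$ hides moderate factors. Let $v=|w_{t-1}|$, $\sigma=\operatorname{sign}(w_{t-1})$ and $J=\{i:v_i\ge\Delta_t^{1/2}\}$. By (4) and (5),
$$\sum_iv_i(g_i(w_t)-\sigma_i)^2\le2\Delta_t.$$
For $i\in J$ this gives $|g_i(w_t)-\sigma_i|\le\sqrt2\Delta_t^{1/4}<1$, so $w_{t,i}$ has sign $\sigma_i$. For $i\notin J$ we have $|w_{t,i}|=O(\Delta_t^{1/2})$.

Let $\tilde w$ be $w_t$ with its entries outside $J$ set to zero. The restriction of $E$ to the coordinates in $J$ has gradient $O(\Delta_t^{1/4})$ at $\tilde w$. Optimality of $w^J$ and convexity give
$$\tfrac12(\tilde w-w^J)'Q(\tilde w-w^J)\le E(\tilde w)-E^J=O(\Delta_t^{1/4}).$$
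This bounds the first two terms. The third is $O(\Delta_t^{1/2})$, by (5). □

**Theorem 2.** *There is an absolute constant $c$ such that the following holds. Let $X,y,a,p$ be rational, of total bit size $S$, and put $B=2^{S^c}$. Run IRR in exact arithmetic from a uniform point of $[-1,1]^n$. With probability at least $1-p$, for every $\varepsilon\in(0,1]$,*
$$F(w_t)-F^*\le\varepsilon\qquad\text{whenever}\qquad t\ge B^{(n+2)^{2^n}}+B\varepsilon^{-8}.$$

*Proof.* Assume (14). Put $\zeta=(\kappa/(4B_1))^8$. Call step $t$ *slow* if $\Delta_t\le\zeta$, and *very slow* if $\Delta_t\le(\zeta/(3B_1))^8$. A *plateau* is a maximal run of slow steps that contains a very slow step. The total decrease of $E$ is moderate, so the number of steps outside plateaus is moderate.

By Lemma 9, consecutive slow steps have vectors $g^{J_t}$ at distance at most $\kappa/2$. These vectors are therefore equal. So each plateau has a single such vector, which we denote by $\bar g$.

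At a very slow step, $|E(w_t)-E^{J_t}|\le\zeta/3$. Between two plateaus, $E$ drops by more than $\zeta$. Very slow steps in different plateaus therefore have different sets $J_t$, and there are at most $2^n$ plateaus.

Suppose that a plateau begins at step $t$ and has $\|\bar g\|_\infty\ge1+\kappa$. Then one fixed weight is multiplied in absolute value by at least $1+\kappa/2$ at each of its steps. That weight starts above $\exp(-(Ct)^{n+1})$, by (14), and never exceeds $R$. So the plateau has at most $(4/\kappa)((Ct)^{n+1}+\ln R)$ steps.

It follows that some plateau has $\|\bar g\|_\infty\le1$. Up to and including the first such plateau, the starting times satisfy $T_1\le B$ and $T_{k+1}\le BT_k^{n+1}$ for a moderate $B$. Hence that plateau begins by time $B^{(n+2)^{2^n}}$.

On it, $E^{J_t}=\min E$. After a very slow step at most $\zeta/3$ remains to be gained, so this plateau never ends. After enlarging $B$, any $B\varepsilon^{-8}$ consecutive steps include one with $2aB_1\Delta_t^{1/8}\le\varepsilon$. Lemma 9 gives $F(w_t)-F^*\le\varepsilon$ at that step, and monotonicity gives it afterwards. □

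**Remark 3.** If no vector $g^J$ has a zero entry, the first term of the bound improves to $B^{2^n}$. In this case $b=g^\emptyset$ has no zero entry, so all $\ell(i)=0$. Choose $\kappa$ below every $|g_i^J|$. A slow step then multiplies each absolute weight by at least $\kappa/2$. Each of the moderately many other steps multiplies it by at least $e^{-2Ct}$, by (14). So $\ln(1/|w_{t,i}|)$ is at most a moderate multiple of $t+1$, and $T_{k+1}\le BT_k$. Exact zero correlations are therefore necessary for the third exponential.

**Corollary 1.** *Fix a sufficiently large constant $c_0$. Let $T(n)$ be the least $t$ such that, on every rational instance with $n$ features and bit size at most $n^{c_0}$, IRR in exact arithmetic from a uniform point of $[-1,1]^n$ satisfies $F(w_t)-F^*\le1/10$ with probability at least $1/2$. Then, for $n\ge46$,*
$$\frac n{24}-3\le\log_2\log_2\log_2T(n)\le n+O(\log\log n).$$

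*Proof.* The upper bound is Theorem 2. For the lower bound, apply Theorem 1 with $N=\lfloor(n+2)/24\rfloor$, and pad the design with zero columns. On the $n'=24N-2$ original coordinates, the start meets the hypothesis of that theorem with probability at least $1-n'2^{-n'}>1/2$. □

## 6. Conclusions

For rational data of polynomial size, in exact arithmetic and from a uniform random start, the worst-case iteration complexity of IRR is triply exponential in the number of features. The two bounds describe the same mechanism. The iteration can visit exponentially many plateaus, and each plateau can raise the elapsed time to a power. Thus the almost sure convergence of SLOG does not make it an efficient substitute for the LASSO in the worst case.

The slow instances are badly scaled and depend on exact zeros. They do not describe typical data or floating-point implementations. Several questions remain open: the constant in the top exponent, an upper bound from the all-ones start, the sharpness of Remark 3, and the corresponding complexity for basis pursuit from a random start.
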